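# HIERARCHIES OF CONSTANT DISTORTION AND COOPERATIVE CACHING IN ARBITRARY METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the median objective of every finite metric space is hierarchical up to a constant factor. From the metric and the demand alone, we construct a random laminar family of regions with penalties. For every set of facilities, the total penalty of the regions containing no facility is at least the service cost, and its expectation is at most 24 times the service cost. Embedding the metric into ultrametrics can lose a logarithmic factor for the same task. If the laminar family is replaced by a flow network, a deterministic construction achieves a factor of 30 for all facility sets simultaneously, and the resulting objective has the gross substitutes property. Both results allow each client an arbitrary nondecreasing cost function, provided that the constant is applied to the distances.

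We apply these results to cooperative caching in arbitrary metrics, with unit-size objects and polynomially bounded integer data. For costs linear in the distance, we obtain expected approximation ratio $1+2e+\varepsilon$ in polylogarithmic expected parallel time, respecting all capacities. We also obtain a constant expected ratio in polylogarithmically many rounds of communication between publishers and caches, if a cache of capacity $u$ may hold $\lceil(1+\varepsilon)u\rceil$ objects.

**Key words.** approximation algorithms, $k$-median, online median, cooperative caching, metric embeddings, gross substitutes, distributed algorithms

## 1. Introduction.

Imagine a publisher who wants to store copies of an object in a network and knows how often each machine requests it. A request is served by the nearest copy. The publisher does not know how many copies it will be allowed, or where, because memory is limited and other publishers want the same space. Dividing the memory so as to minimize the total service distance is the *cooperative caching problem*.

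When the network is a hierarchy of nested regions, the publisher's objective has a simple form: it pays a fixed penalty for each region that contains no copy. In this setting, Korupolu, Plaxton, and Rajaraman [17] solved the problem by a flow computation and gave a distributed approximation algorithm. Mettu and Plaxton [20] showed that one feature of hierarchies survives, up to a constant factor, in every metric: a single ordering of the sites is good for every number of facilities. They closed by asking whether their hierarchically greedy method extends to cooperative caching in an arbitrary metric, and whether it can be distributed efficiently.

We show that the entire objective survives. Each publisher can replace its objective by a hierarchical one at a constant-factor loss, knowing nothing about the capacities or the other objects. The hierarchy is built by one random greedy pass at each distance scale. This leads to parallel and distributed algorithms for cooperative caching in every metric.

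**1.1. Problem definitions.** Let $(U,d)$ be a metric space with $n$ points and diameter $\Delta$, scaled so that every positive distance is at least 1. Let $B(x,r)=\{y: d(x,y)\le r\}$. A *configuration* is any subset $X$ of $U$. We write $d(x,X)$ for the distance from $x$ to the nearest point of $X$, with $d(x,\emptyset)=\infty$. For a function $f$ on points, $f(X)$ denotes $\sum_{x\in X}f(x)$.

Each point $x$ has a nondecreasing *cost function* $g_x:[0,\infty]\to[0,\infty)$ with $g_x(0)=0$, which can be evaluated in constant time. For $\lambda\ge1$, let
$$\mathit{cost}_\lambda(X)=\sum_{x\in U}g_x(\lambda\, d(x,X)),\qquad \mathit{cost}(X)=\mathit{cost}_1(X).$$
The costs are *linear* if $g_x(t)=w(x)\min\{t,\pi\}$ for demands $w(x)\ge0$ and a miss penalty $\pi$. In that case
$$\mathit{cost}_\lambda(X)\le\lambda\cdot\mathit{cost}(X).\tag{1}$$
Taking $\pi\ge\Delta$ gives the $k$-median objective on nonempty configurations. Taking $g_x(t)=w(x)\min\{t,\Delta\}^2$ gives the $k$-means objective, for which (1) holds with $\lambda^2$ on the right. Step functions express individual service deadlines.

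A *hierarchy* is a family of nonempty subsets of $U$, called *regions*, any two of which are disjoint or nested. Each region $L$ has a penalty $a(L)\ge0$. The hierarchy assigns to a configuration the value
$$H(X)=\sum_{L:\,L\cap X=\emptyset}a(L).$$

In the *cooperative caching problem*, also called data placement, there are $m$ objects of unit size, and each point $x$ is a cache of integer capacity $u(x)\le m$. Each object $\psi$ has its own cost functions, which define $\mathit{cost}^\psi_\lambda$. A *placement* gives each object a configuration $X_\psi$, and its cost is $\sum_\psi \mathit{cost}^\psi(X_\psi)$. It is *feasible* if each $x$ belongs to at most $u(x)$ of the configurations. Let $\mathit{OPT}_\lambda$ be the minimum of $\sum_\psi\mathit{cost}^\psi_\lambda(X_\psi)$ over feasible placements, and let $\mathit{OPT}=\mathit{OPT}_1$. For linear costs, $\mathit{OPT}_\lambda\le\lambda\cdot\mathit{OPT}$.

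**1.2. Previous work.** The online median algorithm of [20] has competitive ratio below 29.86, and its analysis extends to constant powers of the distance. Chrobak et al. [10] and Lin et al. [19] improved the ratio by nesting separately computed $k$-median solutions. These results address an unknown number of facilities, with the available sites known in advance.

The standard way to make a metric hierarchical is to embed it into a random ultrametric [5, 15], at a loss of $O(\log n)$. Cohen-Addad, Feldmann, and Saulpic [12] avoid this loss in doubling metrics, in part by moving some clients to the facilities of a known approximate solution.

For cooperative caching in arbitrary metrics, Baev, Rajaraman, and Swamy [3] obtained ratio 10. A reduction to matroid median gives ratios 8 [23] and 7.081 [18]. These algorithms round a linear program involving all objects and capacities. The best ratio that we are aware of in the literature is $1+2e$, due to Etesami [14]. Parallel constant-factor algorithms are known for facility location [7] and Euclidean $k$-median [13]. We know of no earlier constant-factor algorithm for cooperative caching in arbitrary metrics that runs in polylogarithmic time and respects the capacities.

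Several of our ingredients are borrowed.

- The random greedy pass is a weighted form of the pivot algorithm of Ailon, Charikar, and Newman [1].
- The deterministic pass is due to Charikar et al. [8]. Lemma 3.2 is in substance the argument of Chen et al. [9] for matroid center with outliers; see also [2].
- Bajpai et al. [4] pack paths through clusters of different radii, with the clusters derived from a linear program. Randomly shifted radii appear in [10, 18].
- The exchange property of flows is standard in discrete convex analysis [22], and our auction is a variant of that of Kelso and Crawford [16].

**1.3. Contributions.** Our main result, Theorem 2.1, gives a random hierarchy with
$$\mathit{cost}(X)\le H(X)\qquad\text{and}\qquad \mathbf E[H(X)]\le \mathit{cost}_{24}(X)$$
for every configuration $X$. The idea is to move the demand, separately at each scale, onto a well-separated set of points in a way that preserves the expected demand at every point. The regions then need to surround only those points, and they do not have to cover the space. We prove that a logarithmic factor is unavoidable if either the movement of demand or the randomness is given up.

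Randomness can be removed by allowing a region to have several parents. Theorem 3.1 gives a deterministic flow network whose value lies between $\mathit{cost}(X)$ and $\mathit{cost}_{30}(X)$ for all $X$. The ordinary greedy algorithm is exactly optimal for such a network. This yields an online median theorem for arbitrary cost functions, opening costs, and sets of available sites (Theorem 3.6).

For cooperative caching with polynomially bounded integer data, we give three algorithms.

1. A parallel algorithm respects the capacities and runs in polylogarithmic expected time on polynomially many processors. For linear costs, its expected ratio is $1+2e+\varepsilon$. This essentially matches the sequential ratio of [14], but does not improve it.
2. A distributed algorithm runs in polylogarithmically many expected rounds with capacities $\lceil(1+\varepsilon)u(x)\rceil$. For linear costs and polylogarithmic capacities, the extra space can be eliminated.
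3. An asynchronous auction uses the same extra space and allows objects to arrive over time. Each cache slot changes hands only a logarithmic number of times for fixed $\varepsilon$.

**1.4. Outline.** Section 2 constructs the hierarchy. Section 3 treats networks and the online median problem. Section 4 presents the caching algorithms, and section 5 lists open questions.

## 2. Hierarchies.

The following procedure, $\mathit{Net}(w,s)$, takes nonnegative weights $w$ and a radius $s\ge0$. Let $A$ be the set of points of positive weight. While $A$ is nonempty, choose a *pivot* $v\in A$ with probability $w(v)/w(A)$, assign all points of $A\cap B(v,s)$ to $v$, and remove them from $A$.

Distinct pivots are more than $s$ apart, and each point of positive weight is within distance $s$ of its pivot. Let $W(v)$ be the total weight assigned to $v$, which is zero if $v$ is not a pivot.

**2.1. Algorithm.** Let $h\ge1$ be the least integer with $4^h\ge\Delta$. Put $r_0=0$, $r_i=4^i$ for $1\le i\le h$, and $r_{h+1}=\infty$. For each level $i=0,\dots,h$ in turn, perform the following steps.

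1. Set $w_i(x)=g_x(6r_{i+1})-g_x(6r_i)$ for every point $x$.
2. Run $\mathit{Net}(w_i,4r_i)$, obtaining assigned weights $W_i$.
3. For each pivot $v$, create a region of penalty $W_i(v)$. It is the union of $B(v,r_i)$ and all regions of lower levels that meet $B(v,r_i)$.

Regions that coincide as sets may afterwards be merged by adding their penalties, which leaves fewer than $2n$ regions. Note that
$$\sum_{i<j}w_i(x)=g_x(6r_j)\qquad(0\le j\le h+1).\tag{2}$$

**2.2. Distortion.**

THEOREM 2.1. *The algorithm produces a hierarchy. For every configuration $X$, the inequality $\mathit{cost}(X)\le H(X)$ always holds, and $\mathbf E[H(X)]\le\mathit{cost}_{24}(X)$.*

*Proof.* The three claims are Lemmas 2.3, 2.4, and 2.5 below. ∎

LEMMA 2.2. *In $\mathit{Net}(w,s)$, every point $v$ satisfies $\mathbf E[W(v)]=w(v)$.*

*Proof.* We may assume that $w(v)>0$. Let $A_t$ be the set $A$ before the $t$th iteration. For a point $x$ of positive weight, let $P(x,v)$ be the probability that $x$ is assigned to $v$. If $d(x,v)>s$, then $P(x,v)=P(v,x)=0$. Otherwise, $x$ is assigned to $v$ exactly when $v$ is chosen at a time when both points are in $A$. Hence
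$$P(x,v)=w(v)\sum_t\mathbf E\left[\frac{\mathbf 1\{x,v\in A_t\}}{w(A_t)}\right],$$
where a term is zero when its indicator is zero. The sum is symmetric in $x$ and $v$, so $w(x)P(x,v)=w(v)P(v,x)$ in all cases. Since $v$ is assigned to exactly one pivot,
$$\mathbf E[W(v)]=\sum_xw(x)P(x,v)=w(v)\sum_xP(v,x)=w(v).\qquad∎$$

LEMMA 2.3. *The region of a level-$i$ pivot $v$ is contained in $B(v,2r_i)$. Any two regions are disjoint or nested.*

*Proof.* We use induction on $i$. A region of level $j<i$ has diameter at most $4r_j\le r_i$, which gives the first claim. Pivots of level $i$ are more than $4r_i$ apart, so their regions are disjoint.

Now let $L$ be a region of lower level that meets the region of $v$. If $L$ meets $B(v,r_i)$, then it is contained in the region of $v$ by construction. Otherwise, $L$ meets a lower-level region $L'$ that meets $B(v,r_i)$. By induction, $L$ and $L'$ are nested. As $L$ misses the ball, it cannot contain $L'$. Thus $L\subseteq L'$, and again $L$ is contained in the region of $v$. ∎

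LEMMA 2.4. *For every outcome and every configuration $X$, $\mathit{cost}(X)\le H(X)$.*

*Proof.* At level $i$, a point $x$ with $w_i(x)>0$ contributes $w_i(x)$ to the penalty of its pivot's region. By Lemma 2.3, that region lies in $B(x,6r_i)$. Let $j$ be the least index with $6r_j\ge d(x,X)$. For each $i<j$, the region misses $X$. By (2), the contribution of $x$ to $H(X)$ is at least $g_x(6r_j)\ge g_x(d(x,X))$. ∎

LEMMA 2.5. *For every configuration $X$, $\mathbf E[H(X)]\le\mathit{cost}_{24}(X)$.*

*Proof.* The region of a level-$i$ pivot $v$ can miss $X$ only if $d(v,X)>r_i$. Let $j(v)$ be the least index with $r_{j(v)}\ge d(v,X)$. Lemma 2.2 and (2) give
$$\mathbf E[H(X)]\le\sum_v\sum_{i<j(v)}\mathbf E[W_i(v)]=\sum_vg_v(6r_{j(v)}).$$
Finally, $r_{j(v)}\le4\,d(v,X)$ because positive distances are at least 1. ∎

The hierarchy does not depend on the constraints under which it will be used, so Theorem 2.1 gives a general reduction.

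COROLLARY 2.6. *Fix any nonempty family $\mathcal F$ of configurations and any function $\varphi:\mathcal F\to\mathbb R$. If $Z$ minimizes $\varphi+H$ over $\mathcal F$, then*
$$\mathbf E[\varphi(Z)+\mathit{cost}(Z)]\le\min_{X\in\mathcal F}\bigl(\varphi(X)+\mathit{cost}_{24}(X)\bigr).$$

*Proof.* For every $X\in\mathcal F$, we have $\varphi(Z)+\mathit{cost}(Z)\le\varphi(Z)+H(Z)\le\varphi(X)+H(X)$. Take expectations. ∎

**2.3. Lower bounds.** Both results of this subsection concern the $k$-median objective.

PROPOSITION 2.7. *There are weighted $n$-point metrics with the following property. For every random ultrametric $d'\ge d$, some nonempty $X$ satisfies*
$$\mathbf E\Bigl[\sum_xw(x)d'(x,X)\Bigr]\ge\frac{\ln n-1}{4}\,\mathit{cost}(X).$$

*Proof.* Take the points $1,\dots,n$ on the line, with $w(j)=2^j$. For $j<n$, let $X_j=\{j+1,\dots,n\}$. Then $\mathit{cost}(X_j)\le4\cdot2^j$, while the cost of $X_j$ under $d'$ is at least $2^jd'(j,X_j)$.

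For $t\ge0$, the relation $d'(x,y)\le t$ is an equivalence relation whose classes have at most $t+1$ points. The largest point $j$ of a class satisfies $j=n$ or $d'(j,X_j)>t$. Therefore
$$\sum_{j<n}d'(j,X_j)\ge\int_0^{n-1}\Bigl(\frac n{t+1}-1\Bigr)dt=n\ln n-(n-1).$$
Hence $\mathbf E[d'(j,X_j)]\ge\ln n-1$ for some $j$. ∎

PROPOSITION 2.8. *There are $n$-point metrics with unit weights on which any single hierarchy satisfying $\mathit{cost}(X)\le H(X)\le C\cdot\mathit{cost}(X)$ for all nonempty $X$ has $C=\Omega(\log n)$.*

*Proof.* Take the shortest-path metric of a bounded-degree expander. For some constant $c>0$, every set $L$ of at most $n/2$ vertices has at least $c|L|$ vertices with a neighbor outside $L$. Removing these vertices repeatedly shows that
$$\mathit{cost}(U\setminus L)\le\sum_{t\ge0}(1-c)^t|L|=|L|/c.$$
Thus the regions contained in such a set $L$ have total penalty at most $C|L|/c$.

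The regions with more than $n/2$ points form a chain, so some point $x$ belongs to all of them. The maximal regions that miss $x$ are disjoint and have at most $n/2$ points each. Hence $H(\{x\})\le Cn/c$. But $\mathit{cost}(\{x\})=\Omega(n\log n)$ because the degree is bounded. ∎

**2.4. Time complexity.** Each of the $O(1+\log\Delta)$ levels takes $O(n^2)$ sequential time.

For a parallel implementation, suppose that the weights are integers with sum $K\ge2$. Replace each point $x$ by $w(x)$ copies, join two copies if their distance is at most $s$, and order the copies uniformly at random. The pivots of $\mathit{Net}(w,s)$ are distributed as the greedy maximal independent set for this order, and each point is assigned to the earliest pivot within distance $s$.

This independent set can be found in rounds. Each round selects every remaining vertex that precedes all its remaining neighbors, and deletes the selected vertices and their neighbors. Blelloch, Fineman, and Shun [6] prove that, on any $K$-vertex graph with a random order, $O(\log^2K)$ rounds suffice with high probability, and hence in expectation. Thus, for polynomially bounded integer data, the hierarchy can be built in polylogarithmic expected time on polynomially many processors.

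## 3. Networks.

A *network* is a directed acyclic graph whose vertices are the points of $U$, which have no incoming arcs, and additional *nodes* with nonnegative penalties. A *routing* of a configuration $X$ chooses one directed path starting at each point of $X$. Paths may overlap and may have length zero. Let $M(X)$ be the minimum, over all routings of $X$, of the total penalty of the nodes that lie on no path.

A hierarchy is the special case in which each point has an arc to the smallest region containing it, if any, and each region has an arc to its parent, if any.

**3.1. A deterministic network.** The procedure $\mathit{Greedy}(w,r)$ starts with the set $A$ of points of positive weight. While $A$ is nonempty, it chooses $v\in U$ to maximize $w(A\cap B(v,r))$. It forms the *cluster* $A\cap B(v,3r)$, with *center* $v$ and *core* $A\cap B(v,r)$, and removes the cluster from $A$.

In this subsection, let $h\ge1$ be least with $2^h\ge\Delta$. Put $r_0=0$, $r_i=2^i$ for $1\le i\le h$, and $r_{h+1}=\infty$. The network is built as follows.

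1. For $0\le i\le h$, set $w_i(x)=g_x(15r_{i+1})-g_x(15r_i)$ and run $\mathit{Greedy}(w_i,r_i)$. Each cluster $E$ becomes a node of level $i$ with penalty $w_i(E)$.
2. Add an arc from each point $x$ to each level-$i$ node whose center is within distance $4r_i$ of $x$.
3. For $i<j$, add an arc from a level-$i$ node to a level-$j$ node if their centers are within distance $4r_i+4r_j$.

The construction takes time polynomial in $n$ and $\log\Delta$.

THEOREM 3.1. *Every configuration $X$ satisfies $\mathit{cost}(X)\le M(X)\le\mathit{cost}_{30}(X)$.*

*Proof.* If a level-$i$ node is reachable from $x$, then its center is within distance $4r_i+8\sum_{j<i}r_j\le12r_i$ of $x$. Its cluster therefore lies in $B(x,15r_i)$. So whenever $15r_i<d(y,X)$, no path of any routing visits a level-$i$ cluster containing $y$. The weights $w_i(y)$ for these levels sum to at least $g_y(d(y,X))$, which proves the first inequality.

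For the second, apply Lemma 3.2 below at every level. By the triangle inequality, the nodes given to a point $x\in X$, taken in order of level, form a path from $x$. Let $j(y)$ be the least index with $r_{j(y)}\ge d(y,X)$. This routing shows that
$$M(X)\le\sum_y\sum_{i<j(y)}w_i(y)=\sum_yg_y(15r_{j(y)})\le\mathit{cost}_{30}(X).\qquad∎$$

LEMMA 3.2. *Consider the clusters of $\mathit{Greedy}(w,r)$ and any configuration $X$. Each $x\in X$ can be given at most one cluster, whose center is within distance $4r$ of $x$, so that the clusters given to no point have total weight at most $w(\{y:d(y,X)>r\})$.*

*Proof.* Process the clusters in order of creation. Let $Y\subseteq X$ be the set of points not yet given a cluster. Let $\Phi$ be the weight of the points $y$ in unprocessed clusters with $d(y,Y)>r$. Initially, $\Phi$ equals the bound in the lemma. Let the next cluster be $E$, with center $v$ and core $G$.

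(i) Suppose that some $x\in Y$ is within distance $r$ of $G$. Give $E$ to $x$. Since $d(x,v)\le2r$, the ball $B(x,r)$ lies in $B(v,3r)$ and contains no point of a later cluster. Thus $\Phi$ does not increase.

(ii) Suppose that (i) fails, but some $x\in Y$ is within distance $r$ of $E$. Then $d(x,v)\le4r$, and we give $E$ to $x$. All of $G$ was counted in $\Phi$ and is now removed. Deleting $x$ from $Y$ adds at most the unprocessed weight in $B(x,r)$, which is at most $w(G)$ by the choice of $v$. Again $\Phi$ does not increase.

(iii) Otherwise, give $E$ to no point. All of $E$ was counted in $\Phi$, so $\Phi$ decreases by $w(E)$.

The lemma follows because $\Phi$ remains nonnegative. ∎

**3.2. A randomized network for linear costs.** Let $g_x(t)=w(x)g(t)$, where $g(t)=\min\{t,\pi\}$. Choose $\theta$ uniformly from $[0,1)$, and put $r_0=0$ and $r_i=e^{i-1+\theta}$ for $i\ge1$. Let $0=t_0<\dots<t_q$ be the distinct distances of the metric, and let $t_{q+1}=\infty$. For finite $t$, define
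$$\mathit{level}(t)=\min\{i:r_i\ge t\},\qquad R(t)=t+2\sum_{i\le\mathit{level}(t)}r_i,$$
and let $R(\infty)=\infty$.

Run $\mathit{Net}(w,2r_i)$ for each $i\le \mathit{level}(\Delta)$, obtaining weights $W_i$. For each $j\le q$ and each pivot $v$ of level $i=\mathit{level}(t_j)$, create a node $(v,t_j)$ with penalty
$$W_i(v)\,\bigl(g(R(t_{j+1}))-g(R(t_j))\bigr).$$
There are three kinds of arcs:

- from a point $x$ to $(v,t)$, if $d(x,v)\le t$;
- from $(v,t)$ to $(v,t')$, if $t<t'$ and their levels agree;
- from $(v,t)$ to $(v',t')$, if $\mathit{level}(t)<\mathit{level}(t')$ and $d(v,v')\le t+t'$.

THEOREM 3.3. *For linear costs and every configuration $X$, this network always satisfies $\mathit{cost}(X)\le M(X)$, and $\mathbf E[M(X)]\le(1+2e)\,\mathit{cost}(X)$.*

*Proof.* By induction along a path, if $(v,t)$ is reachable from $x$, then
$$d(x,v)\le t+2\sum_{i<\mathit{level}(t)}r_i.$$
Every point assigned to $v$ at that level is then within distance $R(t)$ of $x$. Hence a point $y$ contributes $w(y)(g(R(t_{j+1}))-g(R(t_j)))$ to $M(X)$ for every $j$ with $R(t_j)<d(y,X)$. Since $R$ is increasing and $R(0)=0$, these terms sum to at least $w(y)g(d(y,X))$. This proves the first claim.

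A point $x$ is within distance $r_i$ of at most one pivot of level $i$. Therefore all nodes $(v,t)$ with $d(x,v)\le t$, in order of $t$, form a single path from $x$. Routing $X$ along these paths misses only nodes $(v,t)$ with $t<d(v,X)$. By Lemma 2.2,
$$\mathbf E[M(X)\mid\theta]\le\sum_vw(v)\,g\bigl(R(d(v,X))\bigr).$$

For finite $t\ge1$, the ratio $r_{\mathit{level}(t)}/t$ is distributed as $e^\theta$ and has mean $e-1$. Also, $\sum_{i\le\mathit{level}(t)}r_i\le\frac e{e-1}\,r_{\mathit{level}(t)}$. Thus $\mathbf E[R(t)]\le(1+2e)t$. As $g$ is concave and nondecreasing with $g(0)=0$, we get $\mathbf E[g(R(t))]\le(1+2e)g(t)$. The same bound is trivial for $t=0$ and $t=\infty$. ∎

**3.3. Substitutes and the online median problem.** Every network has an associated *flow graph*. Split each node into an entry and an exit, joined by two parallel arcs. One is a *penalty arc*, with capacity 1 and cost equal to minus the penalty. Add a sink, with an arc from every point and every exit. All arcs other than penalty arcs have cost zero and no capacity bound. Then $M(X)$ equals $M(\emptyset)$ plus the minimum cost of an integral flow that sends one unit from each point of $X$ to the sink.

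LEMMA 3.4. *Let $M$ come from any network, let $X$ and $Y$ be configurations, and let $x\in X\setminus Y$. There is a set $T\subseteq Y\setminus X$ with $|T|\le1$ such that*
$$M(X-x+T)+M(Y+x-T)\le M(X)+M(Y).$$
*If $|X|\le|Y|$, we can take $|T|=1$.*

*Proof.* Let $F_X$ and $F_Y$ be optimal integral flows. Their difference $F_X-F_Y$ has net outflow $1$ at each point of $X\setminus Y$, $-1$ at each point of $Y\setminus X$, $|Y|-|X|$ at the sink, and zero elsewhere.

Direct an arc forward if $F_X>F_Y$ on it, and backward if $F_X<F_Y$. Some simple path in this orientation leads from $x$ to a vertex of negative net outflow. If it ends at a point $y$, let $T=\{y\}$. If it ends at the sink, which requires $|X|>|Y|$, let $T=\emptyset$.

Subtract one unit along this path from $F_X$ and add it to $F_Y$. On every arc, both new flows lie between $F_X$ and $F_Y$. They are therefore feasible flows for $X-x+T$ and $Y+x-T$, with the same total cost as before. ∎

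The next theorem says that the savings $M(\emptyset)-M(X)$ have the gross substitutes property [16].

THEOREM 3.5. *Let $M$ come from any network, let $V\subseteq U$, and let $p\le p'$ be prices on $V$. If $X$ minimizes $M+p$ over the subsets of $V$, then some minimizer of $M+p'$ contains every $x\in X$ with $p'(x)=p(x)$.*

*Proof.* Among the minimizers of $M+p'$, choose $Y$ with $|X\cap Y|$ largest. Suppose that $x\in X\setminus Y$ and $p'(x)=p(x)$, and take $T$ from Lemma 3.4. By the optimality of $X$,
$$M(Y+x-T)-M(Y)\le M(X)-M(X-x+T)\le p(T)-p(x)\le p'(T)-p'(x).$$
So $Y+x-T$ also minimizes $M+p'$ and has a larger intersection with $X$, a contradiction. ∎

THEOREM 3.6. *Given arbitrary cost functions, a set $V\subseteq U$ of available sites, and opening costs $f$ on $V$, one can deterministically order $V$ in polynomial time so that the following holds. For every $k$, the first $k$ sites $Z_k$ satisfy*
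$$f(Z_k)+\mathit{cost}(Z_k)\le f(X)+\mathit{cost}_{30}(X)$$
*for every $k$-element set $X\subseteq V$.*

*Proof.* Use the network of Theorem 3.1, and at each step add the site that minimizes $M+f$. It suffices to show that $Z_k$ minimizes $M+f$ among the $k$-element subsets of $V$. This is trivial for $k=0$.

Assume it for $k<|V|$, and let $Y$ be an optimal $(k+1)$-element set with $|Y\cap Z_k|$ largest. If $x\in Z_k\setminus Y$, Lemma 3.4 gives an exchange that preserves both sizes and does not increase the sum of the two values. Then $Y+x-T$ is also optimal, a contradiction. Hence $Y\supseteq Z_k$, and the greedy step finds a set at least as good as $Y$. ∎

## 4. Cooperative caching.

Throughout this section, all distances and all values of the cost functions are integers. For linear costs, this means that the demands and miss penalties are integers, and the cost functions are evaluated only at integers and at $\infty$. Let $N\ge2$ be an upper bound on these numbers and on $n$ and $m$. A hierarchy from section 2 then has integer penalties with sum at most $N^2$.

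Given a network $M_\psi$ for each object, we form the *joint graph* from disjoint copies of their flow graphs. Add a hub $s$ and one vertex for each cache $x$. Add an arc of capacity $u(x)$ from $s$ to $x$, an arc of capacity 1 from $x$ to its copy in each flow graph, and an arc from each sink to $s$. The new arcs have cost zero. An integral circulation specifies a feasible placement, and one of minimum cost minimizes $\sum_\psi M_\psi(X_\psi)$.

**4.1. A parallel algorithm.**

THEOREM 4.1. *There is a randomized algorithm that runs in expected time polylogarithmic in $N$, uses $N^{O(1)}$ processors, and outputs a feasible placement of expected cost at most $\mathit{OPT}_{24}$. For linear costs and any fixed $\varepsilon>0$, the expected cost can be made at most $(1+2e+\varepsilon)\mathit{OPT}$.*

*Proof.* Build a hierarchy for each object as in section 2.4. For the second claim, build the network of section 3.2 instead, with two adjustments. Round $\theta$ up to a multiple of a small constant $\eta$, and round each $r_i$ down to an integer. The first adjustment multiplies $R(t)$ by at most $e^\eta$. The second changes no level, does not increase $R(t)$, and makes the penalties integers. The rest of the proof of Theorem 3.3 is unaffected.

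It remains to compute a minimum-cost circulation in the joint graph. No arc needs to carry more than $N$ units, so we may replace each arc by at most $N$ parallel arcs of capacity 1. Form a bipartite graph with a copy of the resulting arc set on each side. Join $\alpha$ to itself with weight zero. Join $\alpha$ to $\beta$, with weight equal to the cost of $\alpha$, whenever $\beta$ starts where $\alpha$ ends.

A perfect matching is a permutation of the arcs whose nontrivial cycles are closed trails. It therefore defines a circulation of equal cost, and every integral circulation arises in this way. Adding a common constant makes all weights nonnegative.

Mulmuley, Vazirani, and Vazirani [21] find a minimum-weight perfect matching, for polynomially bounded integer weights, in polylogarithmic time on polynomially many processors with probability at least $1/2$. We certify the result by testing the residual graph for a negative cycle through repeated $(\min,+)$ squaring, and we repeat on failure.

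The resulting placement minimizes $\sum_\psi M_\psi(X_\psi)$. Comparing it with a fixed optimal placement, as in Corollary 2.6, gives both bounds. ∎

**4.2. A distributed algorithm.** We use the following model. Each object has a *publisher*, which knows the metric and the cost functions of that object. Each cache knows its capacity, and everyone knows $N$. In one round, each publisher and each cache may exchange a constant number of numbers.

THEOREM 4.2. *For $0<\varepsilon\le1$, there is a randomized algorithm that uses $(\varepsilon^{-1}\log N)^{O(1)}$ rounds in expectation, stores at most $\lceil(1+\varepsilon)u(x)\rceil$ objects at each cache $x$, and has expected cost at most $(1+\varepsilon)\mathit{OPT}_{24}$.*

*Proof.* Each publisher builds its hierarchy $H_\psi$ without communication. Let $H^*$ be the minimum of $\sum_\psi H_\psi(X_\psi)$ over feasible placements. It is an integer between 0 and $N^3$, and $\mathbf E[H^*]\le\mathit{OPT}_{24}$. Put $\eta=\varepsilon/3$.

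*Fractional placement.* Introduce nonnegative variables $y(x,\psi)$ for $u(x)\ge1$, and $z(L)$ for each region $L$ of each hierarchy. For a budget $b$, consider the system
$$z(L)+\sum_{x\in L}y(x,\psi)\ge1\quad(L\text{ a region of }H_\psi),$$
$$\sum_\psi y(x,\psi)\le u(x)\quad(x\in U),\qquad\sum_La(L)z(L)\le b.$$
It is feasible whenever $b\ge H^*$. For $b=0$, we omit the variables $z$.

We use Young's parallel algorithm for mixed packing and covering [24]. It either proves such a system infeasible, or satisfies the covering constraints while exceeding the packing constraints by a factor of at most $1+\eta$. Its number of iterations is polynomial in $1/\eta$ and the logarithm of the size of the system. Each iteration consists of a constant number of products with the constraint matrices or their transposes, coordinatewise operations, and global sums or extrema.

Here each publisher holds its own variables and covering constraints, each cache holds its capacity constraint, and one cache computes the global quantities. Thus an iteration takes $O(1)$ rounds. We try $b=0$ and then the powers of $1+\eta$, stopping at the first success. At that point, $b\le(1+\eta)H^*$.

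Let $q=\lceil\log_2(m/\eta)\rceil$. Round each $y(x,\psi)$ up to a multiple of $2^{-q}$ and cap it at 1. The load of $x$ is now at most $(1+2\eta)u(x)$. In the joint graph, send $y(x,\psi)$ units from $x$ up through all regions of $H_\psi$ that contain $x$, using the penalty arcs as fully as possible. The cost of this circulation, plus the sum of all penalties, is at most
$$\sum_La(L)z(L)\le(1+\eta)^2H^*\le(1+\varepsilon)H^*.$$

*Rounding.* We use the method of Cohen [11]. Suppose that all flows are multiples of $\kappa=2^{-j}$, where $j\ge1$. Call an arc *odd* if its flow is an odd multiple of $\kappa$. By conservation, each vertex meets an even number of odd arcs.

Pair the odd arcs at every vertex other than $s$. This divides them into trails, each of which is closed or has both ends at $s$. Push $\kappa$ units along each trail in a direction that does not increase the cost. All flows become multiples of $2\kappa$, and no flow crosses an integer.

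After $q$ such phases, the circulation is integral. Its placement $(Z_\psi)$ has load at most $\lceil(1+2\eta)u(x)\rceil$ at $x$, and $\sum_\psi H_\psi(Z_\psi)\le(1+\varepsilon)H^*$. Theorem 2.1 gives the cost bound.

To implement a phase, let each publisher manage the $O(n)$ arcs belonging to its object, and let one publisher also manage the $n$ arcs leaving $s$. Each cache computes the pairing at its own vertex and reports it to the publishers concerned. Pointer jumping orients the trails and adds up their costs in $O(\log N)$ steps. In each step, a publisher sends and receives $O(n)$ packets. We relay each packet through an independently chosen random cache. By a Chernoff bound, the expected maximum number of packets on any publisher–cache link is $O(\log N)$. This proves the round bound. ∎

COROLLARY 4.3. *For linear costs, a feasible placement of expected cost $O(\mathit{OPT})$ can be computed in $O(\max_xu(x))+(\log N)^{O(1)}$ expected rounds.*

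*Proof.* Apply Theorem 4.2 with $\varepsilon=1$, obtaining a placement $(Y_\psi)$ of cost $D$ with $\mathbf E[D]\le48\,\mathit{OPT}$. Each publisher discards the demand whose distance from $Y_\psi$ is at least the miss penalty, and moves the remaining demand to the nearest point of $Y_\psi$. This changes the cost of every placement by at most $D$.

Cache $x$ now has demand for at most $2u(x)$ objects. It forwards these demands, their miss penalties, and its capacity to one fixed publisher. That publisher solves the modified instance within a factor of 30, using Theorem 3.1 and the joint graph, and returns the placement. The cost is at most $D+30(\mathit{OPT}+D)$. ∎

**4.3. An asynchronous auction.** Fix $0\le\varepsilon\le1$, and let $\delta=1/(N^2+1)$. Only caches with $u(x)\ge1$ take part, and cache $x$ has $u'(x)=\lceil(1+\varepsilon)u(x)\rceil$ slots. Publishers may join at any time, and messages may be delayed arbitrarily. Each publisher builds its hierarchy and keeps a *quote* $p_\psi(x)$ for each cache, initially zero.

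1. On joining, a publisher chooses a set $Z_\psi$ of caches minimizing $H_\psi+p_\psi$. It offers each of them its quote.
2. A cache with more offers than slots rejects a lowest offer, breaking ties against the newest.
3. When rejected by $x$, a publisher raises $p_\psi(x)$ to $(1+\varepsilon)p_\psi(x)+\delta$. It chooses a new minimizer $Z_\psi$ that contains all its other standing offers, and sends offers to the remaining members of $Z_\psi$.

Step 3 is possible by Theorem 3.5, so no offer is ever withdrawn. A minimizer can be computed by dynamic programming on the hierarchy.

THEOREM 4.4. *Fix a set of objects independently of the random choices. Whenever exactly these objects have joined and no message is pending, the expected cost of the placement is at most the value of $\mathit{OPT}_{24}$ for these objects. If $\varepsilon>0$, then over the whole execution each publisher–cache pair exchanges $O(\varepsilon^{-1}\log N)$ messages, and each slot changes hands $O(\varepsilon^{-1}\log N)$ times. If $\varepsilon=0$, the placement is feasible and both counts are $O(N^4)$.*

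*Proof.* Let $(X_\psi)$ be any feasible placement of the objects present. Since $Z_\psi$ minimizes $H_\psi+p_\psi$,
$$\sum_\psi\bigl(H_\psi(Z_\psi)-H_\psi(X_\psi)\bigr)\le\sum_x\Bigl(\sum_{\psi:\,x\in X_\psi\setminus Z_\psi}p_\psi(x)-\sum_{\psi:\,x\in Z_\psi\setminus X_\psi}p_\psi(x)\Bigr).\tag{3}$$
If $x$ has never rejected an offer, its term on the right is zero.

Otherwise, $x$ is full. Let $\mu$ be the lowest offer that it holds. The lowest held offer never decreases once a cache is full, so every offer rejected by $x$ was at most $\mu$. Hence each publisher without a slot at $x$ has a quote of at most $(1+\varepsilon)\mu+\delta$. If $t$ objects are stored at $x$ in both placements, then the term of $x$ in (3) is at most
$$(u(x)-t)\bigl((1+\varepsilon)\mu+\delta\bigr)-(u'(x)-t)\mu\le\delta\,u(x).$$

The right side of (3) is therefore less than 1. The left side is an integer, so it is at most zero. The cost bound follows from Theorem 2.1 on taking $(X_\psi)$ to be a placement attaining $\mathit{OPT}_{24}$.

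An offer to $x$ is at most $H_\psi(Z_\psi-x)-H_\psi(Z_\psi)\le N^2$. All quotes belong to the sequence that starts at zero and iterates $p\mapsto(1+\varepsilon)p+\delta$. The number of its terms not exceeding $N^2$ is $O(\varepsilon^{-1}\log N)$ for $\varepsilon>0$, and $O(N^4)$ for $\varepsilon=0$. Each repeated offer between a given pair, and each replacement in a given slot, advances along this sequence. This gives both counts. ∎

## 5. Concluding remarks.

The online median theorem shows that good facility sets can be chosen before their size is known. Theorems 2.1 and 3.1 show that a tractable substitute for the whole objective can be chosen before any constraint on the facility set is known. Cooperative caching is one application, and Corollary 2.6 applies to any other constraint that can be handled on a hierarchy.

Two questions remain open. The first is the best possible factor for hierarchies and for networks; we have no reason to believe that 24, 30, or $1+2e$ is optimal. The second is whether a constant ratio can be achieved in polylogarithmically many rounds in the model of section 4.2 when the capacities are both large and strictly enforced. Theorem 4.1 achieves this with a general parallel machine, whereas our distributed algorithms need either extra space or a number of rounds that grows with the capacities.
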